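# Iteration Bounds without the Initial Determinant: Broyden's Class in Linear Regression and BFGS on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the Gauss-Newton-based Broyden's class algorithm is studied for linear regression with $n$ parameters, in exact arithmetic. Suppose that the initial matrix is the identity and that the smallest singular value of the design has a fixed positive lower bound. We prove that $O(n+\ln(1/\varepsilon))$ iterations reduce the gradient norm by the factor $\varepsilon$, however large the condition number is. The order $n$ cannot be improved, and the lower bound on the design cannot be dropped. The same technique gives linear and, for a Lipschitz Hessian, superlinear rates for BFGS with a Wolfe line search on smooth strongly convex functions. These rates depend on the initial matrix only through a weighted trace. If that matrix does not exceed the Hessian at the solution, and the starting point is near the solution, the superlinear rate begins after $O(n)$ iterations.

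**Keywords:** Broyden's Class, BFGS, Regression Analysis, Condition Number, Global Convergence, Superlinear Convergence

## 1. Introduction

Consider the linear regression model $Y=Xx+\text{error}$, where $x\in\mathbb R^n$ is the parameter vector and the design $X$ has full column rank. The least squares estimate solves

$$\min_{x\in\mathbb R^n} f(x)=\|Y-Xx\|^2, \tag{1.1}$$

or equivalently the symmetric equations

$$g(x)=\nabla f(x)=Ax-2X^TY=0,\qquad A=2X^TX. \tag{1.2}$$

Li and Zhao [1] solve (1.2) by extending the Gauss-Newton-based BFGS method of Li and Fukushima [2] to Broyden's class. Their matrices start from $B_0=I$ and approximate $A^2$, whose condition number is the fourth power of that of $X$. In their test problem this number exceeds $10^{10}$. Nevertheless, every reported run takes between 6 and 12 iterations.

Does the number of iterations stay bounded when arbitrary observations are added to the data, however ill-conditioned the design becomes?

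With exact line searches, quadratic termination would settle the question [3]. But the algorithm uses backtracking, which destroys conjugacy. The standard theory for inexact line searches, due to Powell [4] and to Byrd and Nocedal [5], gives bounds containing $-\ln\det(A^{-1}B_0A^{-1})$, which is unbounded as data are added. The same trace-determinant estimate underlies the explicit global bounds for BFGS in [6-9]. For functions with condition number $\kappa$, it places the start of superlinear convergence after $O(n\ln\kappa)$ iterations, even near the solution. This order was first obtained by Rodomanov and Nesterov [10], and it is described in [6] as the best known.

Some other results avoid the condition number. The rate in [11] does so when $B_0$ is already close to the Hessian. A sublinear bound independent of the conditioning of the design is reported in [12] for a BFGS method on objectives with linear predictors. Powell [13] observed in two variables that eigenvalues of $B_0$ that are too large do more harm than those that are too small.

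This paper answers the question affirmatively. The results are as follows.

1) Suppose that $I\preceq\Lambda A^2$ and $B_0\preceq\Lambda A^2$ for a fixed $\Lambda$. Then the algorithm of [1] reduces $\|g\|$ by the factor $\varepsilon$ in $O(n+\ln(1/\varepsilon))$ iterations. This holds for all Broyden parameters in the convergence theorem of [1], including the negative ones, and for DFP (Theorem 4.1). For parameters in $[0,1]$ and small line search constants, the reduction after $k$ iterations is at most $(Cn/k)^{k/2}$ (Theorem 5.1).

2) Suppose that $f$ is convex and $P\preceq\nabla^2f\preceq\chi P$ on the initial level set, where $P\succ0$. Then BFGS with a Wolfe line search has the rate $\exp(-ck/\chi)$ after $O(n\ln(2\chi)+\mathrm{Tr}(P^{-1}B_0)/\chi)$ iterations, however small $B_0$ is (Theorem 4.2).

3) If the Hessian is also Lipschitz, the determinant can be removed from the global superlinear bound as well. Near the solution $x_*$, with $B_0\preceq\nabla^2f(x_*)$, the superlinear rate begins after $O(n)$ iterations instead of $O(n\ln\kappa)$ (Theorem 5.2).

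All results assume exact arithmetic, and they count iterations rather than trial steplengths. They do not improve the known bounds for a very large $B_0$. Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$.

Section 2 recalls the earlier estimate, and Section 3 states the algorithms. Linear and superlinear rates are proved in Sections 4 and 5. Section 6 contains examples.

## 2. The Trace-Determinant Estimate [5]

Let $B\succ0$, $H=B^{-1}$ and $s^Ty>0$. Broyden's class is given by

$$B_+=B^0+\phi ww^T,\qquad B^0=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad w=\sqrt{s^TBs}\left(\frac{y}{s^Ty}-\frac{Bs}{s^TBs}\right). \tag{2.1}$$

BFGS is $\phi=0$ and DFP is $\phi=1$. Denote

$$u=\frac{(s^TBs)(y^THy)}{(s^Ty)^2}\ge1,\qquad \nu=1+\phi(u-1).$$

For a fixed $v\in(0,1]$, we allow every parameter with

$$\phi\le1,\qquad \nu\ge v. \tag{2.2}$$

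If $u>1$, the second condition reads $\phi\ge(1-v)/(1-u)$. Thus (2.2) is the range used in [1], enlarged to include DFP. Its negative part goes back to Zhang and Tewarson [14].

Byrd and Nocedal measure $B$ by

$$\Psi(B)=\mathrm{Tr}(B)-n-\ln\det B\ge0.$$

Suppose that $\mu I\preceq\nabla^2f\preceq LI$, and let $\kappa=L/\mu$. Jin, Jiang and Mokhtari [7] prove that BFGS with a Wolfe line search has the rate $(1-c/\kappa)^k$ once $k\ge\Psi(B_0/L)$. For an $M$-Lipschitz Hessian and $B_0=\mu I$, their superlinear bound on the relative error in $f$ is, up to constants,

$$\left(\frac{(1+C_0)\,n\ln\kappa+C_0\kappa}{k}\right)^k,\qquad C_0=\frac{M}{\mu^{3/2}}\sqrt{2(f(x_0)-f(x_*))}. \tag{2.3}$$

The matrix estimate behind these results holds for arbitrary directions $s$, and in that generality the determinant is unavoidable. For example, let $n=2$, $y=s$ and $0<a<1$, and let $B$ have eigenvalues $1$ and $\beta\le a/2$. Choose a unit vector $s$ with $s^TBs=a$. Then $\|Bs\|^2=(1+\beta)a-\beta\ge a/2$, so the squared cosine of the angle between $s$ and $Bs$ is at most $2a$. The BFGS update has eigenvalues $1$ and $\beta/a$. Hence a sufficiently small $\beta$ permits any number of consecutive poor directions.

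We shall use the fact that an algorithm cannot choose its directions in this way, because each step determines the next gradient.

## 3. Algorithms

The first algorithm is that of [1], applied to (1.2).

**Algorithm 1** (*Gauss-Newton-based Broyden's class*)

Step 0: Fix $x_0$, $B_0\succ0$, $r\in(0,1)$ and $\sigma_1,\sigma_2,\alpha_{-1}>0$. Fix positive numbers $\varepsilon_k$ with $E=\sum_k\varepsilon_k<\infty$. Set $k=0$.

Step 1: Terminate if $g_k=0$. Otherwise put $d_k=-H_k[g(x_k+\alpha_{k-1}g_k)-g_k]/\alpha_{k-1}$.

Step 2: Take as $\alpha_k$ the first of the numbers $\alpha=1,r,r^2,\dots$ for which

$$\|g(x_k+\alpha d_k)\|^2\le(1+\varepsilon_k)\|g_k\|^2-\sigma_1\|\alpha g_k\|^2-\sigma_2\|\alpha d_k\|^2. \tag{3.1}$$

Step 3: Put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g(x_k+g_{k+1}-g_k)-g_k$.

Step 4: Compute $B_{k+1}$ from (2.1), with any $\phi_k$ satisfying (2.2). Increase $k$ and return to Step 1.

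For (1.2) we have $y_k=A^2s_k$, so the rule in [1] for skipping an update is never used. Since $g$ is affine, the value $g(x_k+d_k)$ determines all the trial values in Step 2.

For a general convex loss we consider the ordinary BFGS method.

**Algorithm 2** (*BFGS with a Wolfe line search*)

Step 0: Fix $x_0$, $B_0\succ0$, $0<\eta_1<1/2$ and $\eta_1<\eta_2<1$. Set $k=0$.

Step 1: Terminate if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

Step 2: Choose $\alpha_k>0$ so that $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy

$$f(x_{k+1})\le f(x_k)+\eta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\eta_2g_k^Ts_k. \tag{3.2}$$

Take $\alpha_k=1$ whenever this is admissible.

Step 3: Compute $B_{k+1}$ from (2.1), with $y_k=g_{k+1}-g_k$ and $\phi_k=0$. Increase $k$ and return to Step 1.

After termination, all later iterates are understood to equal the solution. In proving a bound at iteration $N$, we may therefore assume that $g_0,\dots,g_N$ are nonzero.

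## 4. Global Convergence

The following assumptions are used for Algorithms 1 and 2, respectively.

**Assumption A** There is $\Lambda\ge1$ such that $I\preceq\Lambda A^2$ and $B_0\preceq\Lambda A^2$.

For $B_0=I$, this is only a lower bound on the smallest eigenvalue of $X^TX$. It remains true with the same $\Lambda$ when rows are added to $X$.

**Assumption B** The function $f$ is convex and twice continuously differentiable on $\mathbb R^n$, and it has a minimizer $x_*$ with value $f_*$. There are $P\succ0$ and $\chi\ge1$ such that $P\preceq\nabla^2f\preceq\chi P$ on $\Omega=\{x: f(x)\le f(x_0)\}$.

We first change variables. In Algorithm 1, $d_k=-H_kAg_k$. Replace $s_k,d_k,y_k,B_k$ by

$$As_k,\qquad Ad_k,\qquad A^{-1}y_k,\qquad A^{-1}B_kA^{-1},$$

and leave $g_k$ unchanged. In Algorithm 2, use the variable $P^{1/2}x$, so that $P$ becomes $I$. Both changes preserve (2.1), $u$ and $\nu$. All proofs use the new variables, whereas the theorems are stated in the original ones. For both algorithms we now have

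$$s_k=-\alpha_kH_kg_k,\qquad y_k=g_{k+1}-g_k,\qquad s_k^Ty_k>0. \tag{4.1}$$

In Algorithm 1, $y_k=s_k$. In Algorithm 2, averaging the Hessian along the step gives

$$\|s_k\|^2\le s_k^Ty_k,\qquad \|y_k\|^2\le\chi s_k^Ty_k. \tag{4.2}$$

When discussing one iteration, we omit the index $k$ and write $+$ for $k+1$. Denote

$$\hat s=\frac{B^{1/2}s}{\sqrt{s^TBs}},\qquad \lambda=\hat s^TB\hat s=\frac{\|g\|^2}{g^THg},\qquad R=\frac{\|g_+\|^2}{\|g\|^2},$$

$$b=\frac{s^TBs}{s^Ty},\qquad c=\frac b\lambda=\frac{(g^Ts)^2}{\|g\|^2\,s^Ty}.$$

The first lemma connects consecutive iterations. Its first three assertions are classical, and a related computation for unit steps appears in [10, Lemma 3.5].

**Lemma 4.1** *Let* (4.1) *hold and $\nu>0$. Then*

$$w^THw=w^T(B^0)^{-1}w=u-1,\qquad B_+\succ0,\qquad \det B_+=\frac\nu b\det B.$$

*If $g_+\ne0$, then*

$$(u-1)\lambda_+\le\nu R\lambda. \tag{4.3}$$

**Proof.** Expansion gives $w^Ts=0$ and $w^THw=u-1$. The inverse BFGS formula is $(B^0)^{-1}=V^THV+ss^T/s^Ty$, where $V=I-ys^T/s^Ty$. Since $Vw=w$, we get $w^T(B^0)^{-1}w=u-1$. Also $\det B^0=\det B/b$. The formulas for a rank-one modification now give $B_+\succ0$, the stated determinant, and $w^TH_+w=(u-1)/\nu$.

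By (4.1) and the definition of $w$, the vector $g_+-\sqrt{g^THg}\,w$ is a multiple of $y$. Moreover, $w^TH_+y=w^Ts=0$. Hence

$$g_+^TH_+g_+\ge(g^THg)\frac{u-1}{\nu},$$

which is (4.3). □

Next we shift the determinant, so that it does not react to very small eigenvalues. For $t>0$, denote

$$\rho=\frac{\det(B^0+tI)}{\det(B+tI)},\qquad \delta=t\,\hat s^T(B+tI)^{-1}\hat s.$$

**Lemma 4.2** *If $s^Ty>0$, then*

$$\rho\ge\delta\left(1+\frac{s^Ty}{t\|s\|^2}\right). \tag{4.4}$$

*If also $\|s\|^2\le s^Ty$, then*

$$1/\rho\le\lambda+t,\qquad 1/\rho\le2b+2tu. \tag{4.5}$$

**Proof.** Put $Z=(B+tI)^{-1}$ and $D=B+tI-Bss^TB/s^TBs\succ0$. Then $Ds=ts$ and $\det D=\delta\det(B+tI)$. Therefore

$$\rho=\delta\left(1+\frac{y^TD^{-1}y}{s^Ty}\right). \tag{4.6}$$

The Cauchy-Schwarz inequality gives $y^TD^{-1}y\ge(s^Ty)^2/(t\|s\|^2)$, which proves (4.4).

Now let $\|s\|^2\le s^Ty$, so that $\delta\le t\rho$. Jensen's inequality gives $\delta\ge t/(\lambda+t)$. This proves the first part of (4.5).

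For the second part, the Sherman-Morrison formula gives $D^{-1}=Z+ZBss^TBZ/(\delta\,s^TBs)$. By (4.6),

$$|y^TZBs|\le s^Ty\,\sqrt{b\rho}.$$

Since $tZ\preceq I$, we also have

$$t|y^TZs|\le\sqrt{y^THy}\,\sqrt{t\,s^TBZs}=s^Ty\,\sqrt{u\delta}\le s^Ty\,\sqrt{tu\rho}.$$

But $s^Ty=y^TZBs+t\,y^TZs$. Hence $1\le\sqrt\rho\,(\sqrt b+\sqrt{tu})$, and the claim follows by squaring. □

Thus a step with small $b$ increases the shifted determinant unless $u$ is large. If $u$ is large and $\nu$ is moderate, (4.3) makes $\lambda_+$ small. Both effects are recorded by

$$\Phi_k=\frac{\det(B_k+tI)}{\sqrt{\lambda_k+t}}.$$

Since $\lambda_0\le\|B_0\|$, we have $\det(B_0+tI)\ge t^{n-1}(\lambda_0+t)$, and so $\Phi_0\ge t^{n-1/2}$. Consequently, for every $B_0\succ0$,

$$\max\left\{\frac{\Phi_N}{\Phi_0},\ \frac{\det(B_N+tI)}{\det(B_0+tI)}\right\}\le\det(I+B_N/t). \tag{4.7}$$

**Lemma 4.3** *Let* (2.2) *and* (4.1) *hold, with $\|s\|^2\le s^Ty$ and $g_+\ne0$. Let $0<t\le1$ and $\bar R\ge\max\{1,R\}$. Then*

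$$\frac{\det(B+tI)}{\det(B_++tI)}\le\frac{\lambda+t}{v}. \tag{4.8}$$

*If $\nu\le2$, then*

$$\frac{\Phi}{\Phi_+}\le\frac{2c+\sqrt{5\bar Rt}}{v}\sqrt{(1+\lambda)(1+\lambda_+)}. \tag{4.9}$$

*If $\nu>2$ and $y=s$, then*

$$\left(\frac{\Phi}{\Phi_+}\right)^2\le2\bar R(c+t)(1+\lambda)^2. \tag{4.10}$$

**Proof.** We have

$$\tilde\rho:=\frac{\det(B_++tI)}{\det(B+tI)}=\rho\left[1+\phi\,w^T(B^0+tI)^{-1}w\right].$$

By Lemma 4.1, the quadratic form lies in $[0,u-1]$. Hence $\tilde\rho\ge\rho\min\{1,\nu\}\ge v\rho$, and (4.8) follows from (4.5). Consider the following two cases.

1) $\nu\le2$. Put $a=\min\{2tu,\lambda+t\}$. By (4.5), $1/\rho\le2c\lambda+a$. Therefore

$$v\frac{\Phi}{\Phi_+}\le(2c\lambda+a)\sqrt{\frac{\lambda_++t}{\lambda+t}}\le2c\sqrt{\lambda(\lambda_++t)}+\sqrt{a(\lambda_++t)}.$$

By (4.3),

$$a(\lambda_++t)\le2tu\lambda_++t(\lambda+t)\le t(2\lambda_++4\bar R\lambda+\lambda+1)\le5\bar Rt(1+\lambda)(1+\lambda_+).$$

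This proves (4.9).

2) $\nu>2$ and $y=s$. Here $\phi>0$ and $\nu<2\phi(u-1)$, so (4.3) gives $\lambda_+\le2\phi\bar R\lambda$.

Scale $s$ to unit length and put $Q=I-ss^T$. For $\phi=1$ the update is $QBQ+ss^T$. By Cramer's rule and Jensen's inequality, its value of $\tilde\rho$ is

$$(1+t)\,s^T(B+tI)^{-1}s\ge\frac1{b+t}.$$

Since $\tilde\rho$ is affine in $\phi$ and positive at $\phi=0$, it follows that $\tilde\rho\ge\phi/(b+t)$. Also $\tilde\rho\ge\rho\ge1/(\lambda+t)$. Thus

$$\left(\frac{\Phi}{\Phi_+}\right)^2=\frac{\lambda_++t}{\tilde\rho^{\,2}(\lambda+t)}\le\frac{\lambda_+}{\tilde\rho}+\frac t{\tilde\rho}\le2\bar R\lambda(c\lambda+t)+t(\lambda+1),$$

which implies (4.10). □

The matrix bound in the next lemma is a standard property of the update [15].

**Lemma 4.4** *Let Assumption A hold. In the new variables, Algorithm 1 satisfies $B_k\preceq\Lambda I$ and $\alpha_k\ge\gamma b_k$, where*

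$$\gamma=\min\left\{\frac1\Lambda,\ \frac{2r}{1+\sigma_1\Lambda^2+\sigma_2\Lambda}\right\}.$$

**Proof.** For unit $s$ and $\phi\le1$, we have $B_+\preceq QBQ+ss^T$. The first claim follows by induction. In particular, $b,\lambda\le\Lambda$.

The last term of (3.1) is now $\sigma_2\alpha^2\|A^{-1}d\|^2$, which is at most $\sigma_2\Lambda\alpha^2\|d\|^2$. Moreover,

$$g^Td=-g^THg,\qquad \|d\|^2=g^THg/b,\qquad \|g\|^2=\lambda\,g^THg.$$

Expanding $\|g+\alpha d\|^2$ shows that (3.1) holds whenever $\alpha(1+\sigma_1\lambda b+\sigma_2\Lambda)\le2b$. Either $\alpha_k=1\ge b/\Lambda$, or $\alpha_k/r$ violates this inequality. Both cases give the second claim. □

**Theorem 4.1** *Let Assumption A hold. There are positive constants $C_1,C_2$, depending only on $\Lambda,v,r,\sigma_1,\sigma_2,E$, such that Algorithm 1 applied to* (1.2) *satisfies*

$$\|g_N\|^2\le\exp(E-C_2N)\,\|g_0\|^2\qquad\text{for all }N\ge C_1n.$$

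**Proof.** By (3.1), we may take $\bar R=1+E$. Put

$$K=\frac{10\bar R(1+\Lambda)^2}{v^2},\qquad t=\frac{v}{12\Lambda K}.$$

Since $c_k\le1$ and $\lambda_k\le\Lambda$, both (4.9) and (4.10) imply $(\Phi_k/\Phi_{k+1})^2\le K(c_k+t)$. Multiply this by (4.8) and take the product over $k<N$. By (4.7) and Lemma 4.4,

$$\prod_{k<N}(c_k+t)(\lambda_k+t)\ge\left(\frac vK\right)^N\left(\frac t{2\Lambda}\right)^{3n}.$$

Each factor on the left is at most $b_k+3\Lambda t=b_k+v/(4K)$. If $N\ge3n\log_2(2\Lambda/t)$, the right side is at least $(v/(2K))^N$. The arithmetic-geometric mean inequality then gives

$$\frac1N\sum_{k<N}b_k\ge\frac v{4K}.$$

Finally, (3.1) and Lemma 4.4 give $R_k\le\exp(\varepsilon_k-\sigma_1\gamma^2b_k^2)$. Since $\sum_{k<N}b_k^2\ge N(v/(4K))^2$, the theorem holds with $C_1=3\log_2(2\Lambda/t)$ and $C_2=\sigma_1(\gamma v/(4K))^2$. □

For Algorithm 2 we use an elementary fact. If $\mu I\preceq\nabla^2f\preceq LI$ on a level set, then Taylor's formula on the segment from $x$ to $x_*$ gives

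$$2\mu(f(x)-f_*)\le\|\nabla f(x)\|^2\le\frac{2L^2}{\mu}(f(x)-f_*) \tag{4.11}$$

for every $x$ in that set.

**Theorem 4.2** *Let Assumption B hold, and put*

$$N_0=\max\left\{\frac{\mathrm{Tr}(P^{-1}B_0)}{\chi},\ n(15+6\log_2\chi)\right\}.$$

*Then Algorithm 2 satisfies*

$$f(x_N)-f_*\le\exp\left(-\frac{\eta_1(1-\eta_2)N}{12\chi}\right)(f(x_0)-f_*)\qquad\text{for all }N\ge N_0.$$

**Proof.** By (4.2), $\mathrm{Tr}(B_{k+1})\le\mathrm{Tr}(B_k)-\lambda_k+\chi$. Hence

$$\mathrm{Tr}(B_N)+\sum_{k<N}\lambda_k\le2N\chi.$$

Since $\lambda_N\le\mathrm{Tr}(B_N)$, the arithmetic-geometric mean inequality gives

$$\prod_{k<N}\sqrt{(1+\lambda_k)(1+\lambda_{k+1})}\le(1+2\chi)^N\le(3\chi)^N. \tag{4.12}$$

Take $t=1/(720\chi^4)$ and $z=N/n$. Then

$$\det(I+B_N/t)^{1/N}\le(1+1440\chi^5z)^{1/z}\le2. \tag{4.13}$$

To check the last inequality, note that the middle expression decreases in $z$. At $z=15+6\log_2\chi\le15\chi$, we have $1+1440\chi^5z\le21601\chi^6<2^z$.

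Since $f(x_k)$ decreases, (4.11) allows us to take $\bar R=\chi^2$. Multiply the inequalities (4.9), with $\nu=v=1$, and use (4.7), (4.12) and (4.13). We obtain

$$\prod_{k<N}\left(2c_k+\frac1{12\chi}\right)\ge(6\chi)^{-N},\qquad\text{and hence}\qquad\sum_{k<N}2c_k\ge\frac N{12\chi}.$$

The second condition in (3.2) gives $s_k^Ty_k\ge(1-\eta_2)|g_k^Ts_k|$. The first condition and (4.11) then give

$$f(x_k)-f(x_{k+1})\ge\eta_1(1-\eta_2)c_k\|g_k\|^2\ge2\eta_1(1-\eta_2)c_k(f(x_k)-f_*).$$

Multiplying the resulting contraction factors completes the proof. □

As an application, let $f(x)=\sum_i\ell_i((Xx)_i)$, where the losses are convex and $0<a\le\ell_i''\le\chi a$ at the arguments that occur on $\Omega$. Then we may take $P=aX^TX$. For given $a$ and $\chi$ and for $B_0=I$, the design enters Theorem 4.2 only through $n$ and $\mathrm{Tr}((X^TX)^{-1})$.

## 5. Superlinear Convergence

In variables in which the matrix to be approximated is $I$, the Dennis-Moré ratio [16] is

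$$\theta_k=\frac{\|(B_k-I)s_k\|}{\|s_k\|}.$$

We begin with Algorithm 1. The monotonicity of $\|B_k-I\|_F$ for $\phi_k\in[0,1]$ is due to Griewank and Toint [17]. It bounds $\sum\theta_k^2$ directly when the $\phi_k$ stay away from zero. To include BFGS, we again combine consecutive iterations.

**Lemma 5.1** *Let Assumption A hold and $\phi_k\in[0,1]$ for all $k$. Then Algorithm 1 satisfies*

$$\sum_k\theta_k^2\le9\Lambda^4(1+E)\,n.$$

**Proof.** Scale $s$ to unit length, and put

$$F=I-B,\qquad Q=I-ss^T,\qquad q=QFs,\qquad \xi=(1-\phi)/b.$$

Then $Bs=bs-q$, $\theta^2=(1-b)^2+\|q\|^2$ and $F_+=QFQ+\xi qq^T$. Hence

$$\Delta:=\|F\|_F^2-\|F_+\|_F^2=\theta^2+\|q\|^2+\xi^2\|q\|^4-2\xi\,q^TF_+q. \tag{5.1}$$

We first show that

$$\frac{\|Fg\|^2}{\|g\|^2}\le4\Lambda^2\Delta. \tag{5.2}$$

For $\phi=1$, (5.1) gives $\Delta\ge\|Fs\|^2$. For $\phi=0$, we have $F_++ss^T=F+B^{1/2}\hat s\hat s^TB^{1/2}$ and $F_+s=0$. Taking Frobenius norms gives

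$$\Delta=1-2\lambda+2\|B\hat s\|^2-\lambda^2\ge1-2\lambda+\|B\hat s\|^2=\|F\hat s\|^2.$$

Since $\Delta$ is concave in $\phi$, we always have $\Delta\ge\min\{\|Fs\|^2,\|F\hat s\|^2\}$.

Next, every unit vector $z$ and each $j\in\{1/2,1\}$ satisfy

$$\frac{\|FB^jz\|}{\|B^jz\|}\le2\Lambda\|Fz\|.$$

If $\|Fz\|\ge1/2$, this follows from $\|F\|\le\Lambda$. Otherwise it follows from $\|B^jz\|\ge1-\|Fz\|\ge1/2$ and $\|FB^jz\|\le\Lambda\|Fz\|$. As $g$ is parallel to both $Bs$ and $B^{1/2}\hat s$, (5.2) follows.

Now $g$ and $g_+$ are the same positive multiple of $-Bs$ and $q+(\alpha-b)s$, respectively. If $g_+=0$, then $q=0$ and $\theta^2=\Delta$. Otherwise apply (5.2) at the next iteration. Since $F_+s=0$ and $R\le1+E$, we get

$$\|F_+q\|\le W\|Bs\|\le W(b+\|q\|),\qquad W=2\Lambda\sqrt{(1+E)\Delta_+}.$$

Using $0\le\xi b\le1$, we obtain

$$2\xi\,q^TF_+q\le2W(\|q\|+\xi\|q\|^2)\le\|q\|^2+\xi^2\|q\|^4+2W^2.$$

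Thus (5.1) gives $\theta^2\le\Delta+8\Lambda^2(1+E)\Delta_+$. The $\Delta_k$ are nonnegative, and their sum is at most $\|F_0\|_F^2\le n\Lambda^2$. The lemma follows. □

**Theorem 5.1** *Let Assumption A hold, let $\phi_k\in[0,1]$ for all $k$, and suppose that $\tau=1-\sigma_1-\sigma_2\Lambda>0$. Put $C=81\Lambda^4(1+E)^2/\tau^2$. Then Algorithm 1 applied to* (1.2) *rejects the unit step in at most $Cn$ iterations, and*

$$\|g_N\|\le\left(\frac{Cn}{N}\right)^{N/2}\|g_0\|\qquad\text{for all }N\ge1.$$

**Proof.** Suppose that $\theta\le\tau/3$. Then

$$\frac{\|g+d\|}{\|g\|}\le\frac\theta{1-\theta},\qquad\frac{\|d\|}{\|g\|}\le\frac1{1-\theta},\qquad\theta^2+\sigma_2\Lambda\le(1-\sigma_1)(1-\theta)^2.$$

Hence the unit step satisfies (3.1), and $R\le9\theta^2/4$. If $\theta>\tau/3$, we still have $R\le1+E$. Thus $R_k\le9(1+E)\theta_k^2/\tau^2$ for every $k$. Both claims follow from Lemma 5.1, the second by the arithmetic-geometric mean inequality. □

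For Algorithm 2, we need control of the variation of the Hessian.

**Assumption C** Let $G=\nabla^2f(x_*)$. There is $C_0\ge0$ such that, for all $x\in\Omega$,

$$\frac{G}{1+\omega(x)}\preceq\nabla^2f(x)\preceq(1+\omega(x))G,\qquad\omega(x)=C_0\sqrt{\frac{f(x)-f_*}{f(x_0)-f_*}}.$$

For a $\mu$-strongly convex function with $M$-Lipschitz Hessian, this holds with the constant $C_0$ of (2.3).

In the remaining proofs of this section we use the variable $G^{1/2}x$, so that $G$ becomes $I$. Put $\omega_k=\omega(x_k)$. Since $f\le f(x_k)$ along the $k$th step, we have

$$\frac1{1+\omega}\le\frac{s^Ty}{\|s\|^2}\le\frac{\|y\|^2}{s^Ty}\le1+\omega,\qquad\|y-s\|\le\omega\|s\|. \tag{5.3}$$

Let $\beta_i$ be the eigenvalues of $B$, and let $p_i$ be the squared coordinates of $\hat s$ in a corresponding orthonormal eigenbasis. Then $\sum p_i=1$ and $\lambda=\sum p_i\beta_i$. Denote

$$e=\sum_ip_i\frac{(\beta_i-1)^2}{\max\{1,\beta_i\}}.$$

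**Lemma 5.2** *Let Assumptions B and C hold. In these variables, Algorithm 2 satisfies*

$$\sum_ke_k\le8\,(n+\mathrm{Tr}(B_0))+12\sum_k\omega_k.$$

**Proof.** Put $\psi(B)=\Psi((B+I)/2)$, so that $0\le\psi(B)\le n+\mathrm{Tr}(B)$. With $t=1$, (4.4) and (5.3) give

$$\rho\ge\frac1{1+\omega}\sum_ip_i\frac2{1+\beta_i}.$$

Let $h(z)=z-1-\ln z$. By (5.3) and the concavity of the logarithm,

$$\psi(B)-\psi(B_+)=\frac12\left(\lambda-\frac{\|y\|^2}{s^Ty}\right)+\ln\rho\ge\sum_ip_i\,h\!\left(\frac{1+\beta_i}2\right)-\frac32\omega.$$

Since $h(z)\ge(z-1)^2/(2\max\{1,z\})$, the last sum is at least $e/8$. Summing over $k$ proves the lemma. □

A small value of $e$ does not by itself make $\theta$ small, because $\hat s$ gives little weight to the small eigenvalues of $B$. The next lemma overcomes this with (4.3).

**Lemma 5.3** *Let Assumptions B and C hold. There is $C_3$, depending only on $\eta_1,\eta_2$, such that every iteration of Algorithm 2 with $g_+\ne0$ satisfies*

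$$\frac{f(x_+)-f_*}{f(x)-f_*}\le C_3(e+e_++\omega).$$

**Proof.** The left side is at most one. So it suffices to treat the case where $e+e_++\omega$ is below a positive threshold depending only on $\eta_1,\eta_2$. We take this threshold to be at most $1/8$.

On the level set of $x$, (4.11) holds with $\mu=1/2$ and $L=2$. Hence

$$R\le16,\qquad\frac{f(x_+)-f_*}{f(x)-f_*}\le16R. \tag{5.4}$$

Let $\Pi$ be the orthogonal projector onto the eigenvectors with $\beta_i<1/2$. Then $p:=\|\Pi\hat s\|^2\le4e$, so $\lambda\ge(1-p)/2\ge1/4$. In the same way, $\lambda_+\ge1/4$. The inequality $\beta\le2+4(\beta-1)^2/\max\{1,\beta\}$ gives $\lambda\le3$. Therefore (4.3) yields

$$u-1\le12R. \tag{5.5}$$

Since $s^TBs\le\lambda\|s\|^2$, we have

$$\|(I-\Pi)(B-I)s\|^2=s^TBs\sum_{\beta_i\ge1/2}p_i\frac{(\beta_i-1)^2}{\beta_i}\le6e\|s\|^2.$$

For the remaining part,

$$\|\Pi(B-I)s\|^2\le\|\Pi s\|^2\le2s^T\Pi y+\|y-s\|^2.$$

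The definition of $w$ and Lemma 4.1 give

$$s^T\Pi y=s^Ty\left(p+\hat s^T\Pi H^{1/2}w\right)\le s^Ty\left(p+\sqrt{p(u-1)}\right).$$

Combining these estimates with (5.3) and (5.5), we obtain

$$\theta^2\le22e+28\sqrt{eR}+\omega^2. \tag{5.6}$$

Since $R\le16$, the threshold can be chosen to make $\theta$ as small as we wish.

We next show that the unit step is taken. Put $\varphi(a)=f(x+ad)$. Then $-\varphi'(0)/\|d\|^2\in[1-\theta,1+\theta]$. On the interval $\{a\ge0:\varphi(a)\le\varphi(0)\}$, we have $\varphi''/\|d\|^2\in[1-\omega,1+\omega]$. Its right endpoint is therefore at least $2(1-\theta)/(1+\omega)>1$. It follows that

$$\varphi(1)-\varphi(0)\le\left(1-\frac{1+\omega}{2(1-\theta)}\right)\varphi'(0),\qquad\varphi'(1)\ge\left(1-\frac{1-\omega}{1+\theta}\right)\varphi'(0).$$

For a sufficiently small threshold, these inequalities imply (3.2) with $\alpha=1$.

Thus $g=-Bs$ and $g_+=y-Bs$, so $\sqrt R\le(\theta+\omega)/(1-\theta)\le2(\theta+\omega)$. By (5.6),

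$$R\le176e+224\sqrt{eR}+16\omega^2.$$

Since $224\sqrt{eR}\le R/2+224^2e/2$, the number $R$ is at most an absolute constant times $e+\omega^2$. Now (5.4) proves the lemma. □

**Theorem 5.2** *Let Assumptions B and C hold, let $N_0$ be as in Theorem* 4.2, *and put*

$$\Gamma=n+\mathrm{Tr}(G^{-1}B_0)+C_0(N_0+\chi).$$

*There is $C$, depending only on $\eta_1,\eta_2$, such that Algorithm 2 satisfies*

$$f(x_N)-f_*\le\left(\frac{C\,\Gamma}{N}\right)^N(f(x_0)-f_*)\qquad\text{for all }N\ge1.$$

*If $B_0\preceq G$ and $C_0\le1$, then $\Gamma$ may be replaced by $33n$.*

**Proof.** Theorem 4.2 and the monotonicity of $f(x_k)$ give

$$\sum_k\omega_k\le C_0\left(N_0+1+\frac{24\chi}{\eta_1(1-\eta_2)}\right).$$

By Lemma 5.2, $\sum_{k<N}(e_k+e_{k+1}+\omega_k)$ is at most $\Gamma$ times a constant depending only on $\eta_1,\eta_2$. Lemma 5.3 and the arithmetic-geometric mean inequality give the rate.

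If $C_0\le1$, then Assumption B holds with $P=G/2$ and $\chi=4$. If also $B_0\preceq G$, this choice gives $N_0=27n$ and $\Gamma\le29n+4\le33n$. □

In the setting of (2.3), the choice $P=B_0=\mu I$ gives $\Gamma=O(n+C_0(n\ln(2\kappa)+\kappa))$. One may instead take $P=G/(1+C_0)$ and $\chi=(1+C_0)^2$. For every $B_0\preceq G$, this bounds $\Gamma$ in terms of $n$ and $C_0$ alone.

## 6. Examples

We first check the assumptions for the test problem of [1]; no new experiments are reported. Two further problems show the limits of Theorem 4.1. In all three, $B_0=I$.

**Problem 1** (*The pine tree data*). A quadratic is fitted at the ages $2,3,\dots,11$, so

$$X^TX=\begin{pmatrix}10&65&505\\65&505&4355\\505&4355&39973\end{pmatrix},\qquad\det(X^TX)=435600.$$

The diagonal of $(X^TX)^{-1}$ is $(1220340,\ 144705,\ 825)/435600$. Hence $2.80<\|(X^TX)^{-1}\|<3.14$. The condition number of $A^2$ exceeds $(2.80\cdot39973)^2>10^{10}$, but Assumption A holds with $\Lambda=2.5$. The values $\sigma_1=\sigma_2=10^{-4}$ used in [1] give $\tau>0.99$.

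Theorems 4.1 and 5.1 therefore hold with the same constants for this data set and for every enlargement of it. Those constants have not been optimized, and they are too large to predict the iteration counts in [1].

Every positive definite $A$ and every $g_0$ arise from some problem (1.1), so we describe the next two problems by these data.

**Problem 2** (*The order $n$ is necessary*). Let $A^2=\mathrm{diag}(m_1,\dots,m_n)$, where $m_i=z^{i-1}$ and $z>1$. Then Assumption A holds with $\Lambda=1$. Put

$$l_i=\prod_{j\ne i}\frac{m_j}{m_j-m_i},\qquad(g_0)_i=\sqrt{|l_i|}.$$

In the variables of Section 4, $B_0=A^{-2}$, and (2.1) and (4.1) show that the range of $B_k-B_0$ lies in $\mathrm{span}\{g_0,\dots,g_k\}$. Since $B_ks_k=-\alpha_kg_k$, it follows that

$$g_{k+1}-g_k=s_k\in A^2\,\mathrm{span}\{g_0,\dots,g_k\}.$$

Thus $g_k=\pi_k(A^2)g_0$, where $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(0)=1$. We now use the standard argument for Krylov methods. For $k<n$, Lagrange interpolation and the Cauchy-Schwarz inequality give

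$$1=\sum_il_i\pi_k(m_i)\le\|g_0\|\,\|g_k\|.$$

As $z\to\infty$, we have $\|g_0\|^2=\sum_i|l_i|\to1$. So for large $z$, Algorithm 1 needs at least $n$ iterations to halve $\|g\|$.

**Problem 3** (*A bound on $\Lambda$ is necessary*). Let $A=\mathrm{diag}(1,\Lambda^{-1/2})$ and $g_0=(\Lambda^{-1/2},1)^T$. Use the variables of Section 4, and let $\Lambda\to\infty$. Write $\asymp$ for equality up to positive factors depending only on $k$ and $v$. We claim that, for each fixed $k$:

- $\|g_k\|\to1$;
- $B_k$ has eigenvalues $1$ and $\beta\asymp\Lambda$;
- the corresponding coordinates $a,a'$ of $g_k$ satisfy $|a|\asymp\Lambda^{-1/2}$ and $|a'|\asymp1$.

This is clear for $k=0$. If it holds at some iteration, then

$$\|Hg\|^2=a^2+a'^2/\beta^2\asymp\Lambda^{-1},\qquad g^THg=a^2+a'^2/\beta\asymp\Lambda^{-1}.$$

Hence $b\asymp1$ and $\|g_+-g\|\to0$. The matrix $B_+$ has eigenvalue $1$ with eigenvector $Hg$. By Lemmas 4.1 and 4.4, its other eigenvalue lies in $[v\beta/b,\Lambda]$. Finally, $0<\alpha\le1$ gives

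$$a'^2(\beta^{-1}-\beta^{-2})\le g_+^THg\le g^THg,$$

so $g_+^THg/\|Hg\|\asymp\Lambda^{-1/2}$. This proves the claim by induction.

Thus, even for $n=2$, the number of iterations needed to halve $\|g\|$ is unbounded if $\Lambda$ is unrestricted.
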